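\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\oR}{\overline{R}}

\title{Aggregating specialized experts at the price of their activity profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

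\begin{document}
\maketitle

\begin{abstract}
We study sequential prediction with specialized experts drawn from a pool of unknown size.
Devaine, Gaillard, Goude and Stoltz bound the regret after $T$ rounds by $\sqrt{(T/2)\ln N}$,
where $N$ is the number of experts. We show that $N$ can be replaced by the activity profile,
which records, for each $s$, how many experts were active at least $s$ times.
A single rule, with no parameter to tune, performs against each expert as well as the best
nonincreasing sequence of learning rates for the realized profile, up to an additive term of the order
of the square root of that expert's activity. This bound has the optimal order for every profile
in which the expert keeps a competitor, and the optimal leading constant when it keeps many.
The same rule has regret at most $(1+o(1))\sqrt{(T/2)\ln K}$ at all times,
where $K$ is the average number of active experts per round and the $o(1)$ term vanishes as $K$ grows.
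\end{abstract}

\section{Introduction and motivation}

In prediction with specialized (or sleeping) experts, a changing subset of the experts issues
forecasts, and an aggregation rule is compared to each expert over the rounds at which that expert
was active. The model goes back to \citet{Bl97} and \citet{FSSW97}.
For convex losses in $[0,1]$, \citet[Theorem~2]{DGGS13} prove that the specialist rule with learning rate $\eta$
has regret at most
\begin{equation}
\label{eq:source}
\frac{\ln N}{\eta} + \frac{\eta T}{8}\,, \qquad \text{that is,} \quad \sqrt{\frac{T}{2}\ln N} \quad \text{for the best } \eta,
\end{equation}
after $T$ rounds with $N$ experts. This is the theorem we improve. It charges the same price for an expert
that was active once and for one that was active all the time. When specialists are created for short episodes,
or when the pool is constantly renewed, $N$ grows with $T$ although few experts last.

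Later work replaced $T$ by the number $T_j$ of rounds at which the comparison expert $j$ was active.
\citet{BM07} had done so with one tuned learning rate per expert. Rules that need no such tuning are due to
\citet{CV10}, \citet{GSE14}, \citet{LS15} and \citet{KE15}. The best resulting worst-case bounds have order
$\sqrt{T_j(\ln N + \ln\ln T)}$; see \citet[Lemma~1]{SCGS26} for a recent statement.
Growing pools are handled through prior weights \citep{LS15,MM17}, and $N$ then becomes the
number of experts seen so far or the arrival rank of $j$, so that short-lived experts are still counted in full.

Two results outside this model are also relevant. For gain vectors with at most $K \geq 3$ nonzero components,
\citet{KP16} obtain the dimension-free bound $\sqrt{2eT\ln K}$. The same calculation with the polynomial potentials of
\citet{CL03} gives the order $\sqrt{T\ln K}$ for specialized experts, with $K$ the \emph{largest} number of simultaneously
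active experts. For experts that are always active, Cai et al., as reported by \citet{CD26}, attain~\eqref{eq:source}
at all times up to a factor $1+O(\sqrt{\ln\ln N/\ln N})$.

\subsubsection*{Contributions and outline of the paper}

Let $N_T(s)$ be the number of experts that were active at least $s$ times. In Section~\ref{sec:upper} we construct a rule
whose regret with respect to every expert $j$, at every time $T$, is at most
\begin{equation}
\label{eq:intro}
\inf_{\eta_1 \geq \eta_2 \geq \cdots > 0} \ \sum_{s=1}^{T_j}
\left[ \Bigl( \frac{1}{\eta_s} - \frac{1}{\eta_{s-1}} \Bigr) \ln N_T(s) + \frac{\eta_s}{2} \right] + C\sqrt{T_j}\,,
\end{equation}
where $1/\eta_0 = 0$ and $C$ is a universal constant (Theorem~\ref{th:main}). The rule knows neither the horizon, nor the size of
the pool, nor the profile. It also satisfies~\eqref{eq:source} with $N$ replaced by the \emph{average} number of active experts,
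up to a lower-order term (Theorem~\ref{th:global}). We deduce bounds with respect to convex combinations
and to sequences of experts with few shifts.

Section~\ref{sec:lower} gives matching lower bounds, profile by profile. The proofs are in the appendix.

\section{Aggregation of specialized experts: Bounds in terms of the activity profile}
\label{sec:upper}

Experts are indexed by the positive integers. At round $t$, a finite nonempty set $E_t$ of active experts is revealed,
together with their forecasts $f_{j,t}$. The rule picks a convex weight vector $\bp_t$ supported on $E_t$, observes $y_t$, and incurs the loss
$\ell_t(\bp_t)$, where $\ell_t(\bp) = \ell\bigl(\sum_{j \in E_t} p_j f_{j,t},\,y_t\bigr)$. With $\delta_j$ the Dirac mass on $j$,
the regret of a rule $\cA$ with respect to $j$ is
\[
R_T(\cA,j) = \sum_{t=1}^T \bigl( \ell_t(\bp_t) - \ell_t(\delta_j) \bigr) \ind_{\{j \in E_t\}}\,.
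\]
A round $t$ with $j \in E_t$ is called an activation of $j$. We write
\[
T_j = \sum_{t=1}^T \ind_{\{j \in E_t\}}\,, \qquad
N_T(s) = \bigl|\{ i : T_i \geq s \}\bigr|\,, \qquad
K_T = \frac1T \sum_{t=1}^T |E_t|\,,
\]
and call the nonincreasing sequence $N_T(1), N_T(2), \ldots$ the \emph{activity profile}.

We say that the losses have range $L$ if, for each $t$, the numbers $\ell_t(\delta_j)$, $j \in E_t$, lie in an interval of length $L$.
The value of $L$ is known to the rule. We then set
\[
r_{j,t} = \frac1L \Bigl( \sum_{i \in E_t} p_{i,t}\,\ell_t(\delta_i) - \ell_t(\delta_j) \Bigr) \ind_{\{j \in E_t\}}
\qquad \text{and} \qquad \oR_T(j) = \sum_{t=1}^T r_{j,t}\,.
\]
The vector $\br_t$ satisfies $\bp_t \cdot \br_t = 0$, and its components lie in an interval of length~$1$ containing~$0$.
For convex losses, $R_T(\cA,j) \leq L\,\oR_T(j)$. We denote by $|\bu|$ the sum of the components of a nonnegative vector $\bu$.
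The letters $C$ and $c$, as well as the constants implicit in $O(\cdot)$, stand for positive universal constants.

\subsection{Regret with respect to fixed experts}

\subsubsection*{The cost of a profile}

It is convenient to use temperatures $\tau = 1/\eta$ rather than learning rates. Let $g(\tau) = \tau \ln\cosh(1/\tau)$ and $g(0) = 1$.
This function is continuous, decreasing and strictly convex, and $g(\tau) \leq 1/(2\tau)$. For $h = (h_1,\ldots,h_n)$ with
$h_1 \geq \cdots \geq h_n \geq 0$, we define
\begin{equation}
\label{eq:Gamma}
\Gamma(h) = \inf_{0 = \tau_0 \leq \tau_1 \leq \cdots \leq \tau_n} \ \sum_{s=1}^n \bigl[ (\tau_s - \tau_{s-1})\,h_s + g(\tau_s) \bigr]\,.
\end{equation}
The cost of the profile for expert $j$ is $\Gamma_T(j) = \Gamma\bigl( \ln N_T(1), \ldots, \ln N_T(T_j) \bigr)$, with value $0$ if $T_j = 0$.
It is at most the infimum in~\eqref{eq:intro}.

\subsubsection*{The profile aggregation rule}

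The rule, denoted by $\cP$, has two layers. The first one contains a forecaster for each time scale $16^k$, $k \geq 3$.
The second one combines these forecasters.

Prior weights are attributed anew for each number $s$ of activations. If $j$ is the $\rho$-th expert to reach its
$s$-th activation (ties being broken by index), we let $\pi_{j,s} = 1/\bigl(2\rho(1+\ln\rho)^2\bigr)$.
If this happens by time $T$, then $\rho \leq N_T(s)$. Therefore
\begin{equation}
\label{eq:prior}
\sum_j \pi_{j,s} \leq 1 \qquad \text{and} \qquad
\ln\frac{1}{\pi_{j,s}} \leq \ln N_T(s) + 2\ln\bigl(1+\ln N_T(s)\bigr) + \ln 2 \quad \text{for } s \leq T_j\,.
\end{equation}

Fix a scale $k \geq 3$ and put $M = 2^k$, $b = 4^k$ and $\kappa = 32/b \leq 1/2$. The forecaster of this scale maintains \emph{accounts}.
An account $A$ has a fixed temperature $\theta_A > 0$ and a score $Y_A \in [-\infty,\infty)$. At each round it either is idle or proposes a nonnegative vector
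$\bv_{A,t}$ supported on $E_t$ with $|\bv_{A,t}| \leq 1$. There are two kinds of accounts.
\begin{itemize}
\item The \emph{local account} $(j,m)$, for an expert $j$ and $1 \leq m \leq M-1$, has temperature $\theta_m = b/m^2 - 1$ and
initial score $-\infty$. It proposes $\delta_j$ at the first $b^2$ activations of $j$ and is idle otherwise.
We use the conventions $\theta_M = 0$ and $Y_{j,M} = 0$.
\item The \emph{global account} $m$, for $1 \leq m \leq 4b$, has temperature $b/\sqrt{\lambda_m}$ and initial score $-b\sqrt{\lambda_m}$,
where $\lambda_m = \ln(m(m+1))$. Let $\eta = m/b$ and $\sigma = \lceil b^2/m^2 \rceil$. The account admits an expert at the start of
its $\sigma$-th activation. Let $Z_{j,t}$ be the sum of the $r_{j,t'}$ over the rounds $t' \leq t$ since the admission of $j$, and let
$W_t = 1 + \sum_j \pi_{j,\sigma}(e^{\eta Z_{j,t}} - 1)$, the sum being over admitted experts. At rounds $t \leq b^2$ the account proposes
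the weights $\pi_{j,\sigma}\,e^{\eta Z_{j,t-1}}/W_{t-1}$ on the admitted experts $j \in E_t$. It is idle afterwards.
\end{itemize}
Global accounts are needed only for Theorem~\ref{th:global}. The forecaster is stated in Figure~\ref{fig:scale}, where $q_m$
is the smallest power of $2$ that is at least $m^3$ and $\alpha_m = 1/(q_m+1)$. Its share update moves weight towards higher temperatures as an expert ages.

\begin{figure}[t]
\noindent\emph{For} each round $t = 1,2,\ldots$,
\begin{itemize}
\item[(1)] [share update] for each $j \in E_t$ whose current activation has number $s \leq b^2$, and successively for each
$m = M, M-1, \ldots, 2$ such that $b^2/q_m$ divides $s-1$, do
\begin{align*}
Y_{j,m-1} &\leftarrow \max\bigl\{ Y_{j,m-1}, \ Y_{j,m} + \theta_{m-1}\ln\alpha_m + (\theta_{m-1}-\theta_m)\ln\pi_{j,s} \bigr\}, \\
Y_{j,m} &\leftarrow Y_{j,m} + \theta_m \ln(1-\alpha_m)\,;
\end{align*}
\item[(2)] let $x_t$ minimize $\Psi(x) = x + \sum_A \theta_A\,e^{(Y_A - x)/\theta_A}$ over $x \geq 0$ and output
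\[
\bu_{k,t} = \sum_{A \text{ not idle}} w_A\,\bv_{A,t}\,, \qquad \text{where} \quad w_A = \theta_A \tanh(1/\theta_A)\,e^{(Y_A - x_t)/\theta_A}\,;
\]
\item[(3)] [loss update] receive $\br_t$ and, for each account $A$ that is not idle, do
\[
Y_A \leftarrow Y_A + (1-\kappa)\,\bv_{A,t}\cdot\br_t - \kappa - g(\theta_A)\,.
\]
\end{itemize}
\rule{\linewidth}{.5pt}
\caption{\label{fig:scale} The forecaster of scale $k$.}
\end{figure}

The second layer is stated in Figure~\ref{fig:master}. A single prior over the scales would cost a factor growing with $k$.
Instead, the rounds are sorted into classes, and each class has its own weights, centered on the scale that matters most for it.
Scale $k$ is not consulted before round $4^k$, so it can be started then by replaying the past. Each round thus involves finitely many accounts with a finite score.

\begin{figure}[t]
\noindent\emph{Initialization}: $G_{k,i} = 0$ for all $k$ and $i$

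\smallskip
\noindent\emph{For} each round $t = 1,2,\ldots$, with $k$ ranging over the scales such that $4^k \leq t$,
\begin{itemize}
\item[(1)] if no $\bu_{k,t}$ is nonzero, let $\bp_t$ be uniform on $E_t$; the round has no class;
\item[(2)] otherwise, the class of the round is the integer $i$ with $4^{-i-1} < \max_k 4^{-k}|\bu_{k,t}| \leq 4^{-i}$, and
\[
\bp_t \ \propto \ \sum_k 16^{-k}\,2^{|k-i|}\,(G_{k,i})_+\,\bu_{k,t}
\]
(uniform on $E_t$ if this vector is null);
\item[(3)] observe $y_t$, pass $\br_t$ to the forecasters and, if the round has class $i$, add $\bu_{k,t}\cdot\br_t$ to each $G_{k,i}$.
\end{itemize}
\rule{\linewidth}{.5pt}
\caption{\label{fig:master} The profile aggregation rule $\cP$.}
\end{figure}

\begin{remark}
Several ingredients are borrowed. Share updates are due to \citet{HW98}, and priors based on the order of arrival appear in \citet{LS15} and \citet{MM17}.
\citet{GSE14} control expert-dependent decreasing learning rates by an inequality close to the one we use for the share update.
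The potential $\Psi$ is a dual form of the weighted entropy of \citet{BDHN19} and \citet{CLW21}.
Within a class of rounds, the second layer uses the quadratic potential of \citet{Bla56}.
\end{remark}

\begin{theorem}
\label{th:main}
Let the loss functions $\ell_t$ be convex, with range $L$. For all sequences of active sets, forecasts and observations,
all $T \geq 1$ and all experts $j$, the rule $\cP$ satisfies
\[
\frac{R_T(\cP,j)}{L} \leq \oR_T(j) \leq \Gamma_T(j) + C\sqrt{T_j}\,.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Each choice of temperatures in~\eqref{eq:Gamma} yields an explicit bound.
For instance, taking $\tau_s = 0$ up to some $s_0 < T_j$ and $\tau_s$ constant afterwards gives
\[
\Gamma_T(j) \leq s_0 + \sqrt{2\,T_j \ln N_T(s_0+1)}\,.
\]
Hence the experts with at most $\sqrt{T_j}$ activations add at most $\sqrt{T_j}$ to the bound, however many they are.
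Two other choices, worked out in Appendix~\ref{app:cor}, give an entropy integral and an effective number of experts.

\begin{corollary}
\label{cor:explicit}
Under the assumptions of Theorem~\ref{th:main}, and if $T_j \geq 1$,
\[
\oR_T(j) \leq \frac52 \sum_{s=1}^{T_j} \sqrt{\frac{\ln N_T(s)}{s}} + C\sqrt{T_j}
\qquad \text{and} \qquad
\oR_T(j) \leq \sqrt{2\,T_j \ln N^{\mathrm{eff}}_j} + C\sqrt{T_j}\,,
\]
where $N^{\mathrm{eff}}_j = \sum_i \min\{1,\,T_i/T_j\} \leq \min\{ N_T(1), \ K_T\,T/T_j \}$.
\end{corollary}

When all experts are always active, the leading term of the second bound is twice~\eqref{eq:source}. Section~\ref{sec:lower} shows that
this factor is unavoidable in a bound that scales with $T_j$. In terms of $T$, the same rule recovers the constant of~\eqref{eq:source}.

\begin{theorem}
\label{th:global}
Under the assumptions of Theorem~\ref{th:main}, for all $T \geq 1$ and all experts $j$,
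\[
\frac{R_T(\cP,j)}{L} \leq \oR_T(j) \leq \sqrt{\frac{T}{2}\ln K_T} + C\sqrt{T\ln(2+\ln K_T)}\,.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:global}. The leading constant is asymptotically optimal already for experts that are always active
\citep[Theorem~3.7]{CL06}. In that case Theorem~\ref{th:global} reduces to the bound of Cai et al.\ quoted in the introduction.

\begin{remark}
As an example, suppose that $T$ experts are active at the first round and at most ten at each later round, and that $j$ appears at round $T/2$ and stays active.
The bounds based on $N$, on the arrival rank of $j$, or on $\max_t |E_t|$ all have order $\sqrt{T\ln T}$. Both theorems above give $O(\sqrt{T})$.
\end{remark}

\subsection{Regret with respect to fixed convex combinations of experts}

For a convex weight vector $\bq$, let $\bq(E_t)$ be its mass on $E_t$ and $\bq^{E_t}$ its conditioning to $E_t$. Following \citet{FSSW97}, we set
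$R_T(\cA,\bq) = \sum_{t \leq T} \bigl( \ell_t(\bp_t) - \ell_t(\bq^{E_t}) \bigr)\,\bq(E_t)$, omitting the rounds with $\bq(E_t) = 0$.
As in \citet[Section~2.2]{DGGS13}, let $\cP^{\mathrm{grad}}$ be the rule $\cP$ run on the linear losses $\bp \mapsto \nabla\ell_t(\bp_t)\cdot\bp$.
If the subgradients are bounded by $G$ in the supremum norm, these losses have range $2G$, and convexity gives
$R_T(\cP^{\mathrm{grad}},\bq) \leq 2G\sum_j q_j\,\oR_T(j)$. This proves the following result.

\begin{corollary}
Let the loss functions $\ell_t$ be convex, with subgradients bounded by $G$ in the supremum norm. For all $T \geq 1$ and all $\bq$,
\[
\frac{R_T(\cP^{\mathrm{grad}},\bq)}{2G} \leq \min\biggl\{ \sum_j q_j \bigl( \Gamma_T(j) + C\sqrt{T_j} \bigr), \ \
\sqrt{\frac{T}{2}\ln K_T} + C\sqrt{T\ln(2+\ln K_T)} \biggr\}.
\]
\end{corollary}

\subsection{Regret with respect to sequences of experts with few shifts}

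A sequence $j_1,\ldots,j_T$ is legal if $j_t \in E_t$ for all $t$. Against legal sequences with at most $S$ shifts, the tuned fixed-share rule of
\citet[Theorem~3]{DGGS13} has regret of order $L\sqrt{T((S+1)\ln N + S\ln(T/S))}$. Running $\cP$ on restarted copies of the experts
gives the following bound, proved in Appendix~\ref{app:shift}.

\begin{corollary}
\label{cor:shift}
Let the loss functions $\ell_t$ be convex, with range $L$. Given $T$ and $0 \leq S \leq T-1$, there is a rule such that, for all legal sequences with at most $S$ shifts,
\[
\sum_{t=1}^T \bigl( \ell_t(\bp_t) - \ell_t(\delta_{j_t}) \bigr) \leq C L \sqrt{(S+1)\,T\ln(2K_T)}\,.
\]
\end{corollary}

For a fixed set of experts, the term $\ln(T/S)$ is already known to be unnecessary, even when $S$ is unknown \citep{PHMH24}.
What the corollary adds is the dependence on the average $K_T$.

\section{Lower bounds for a prescribed profile}
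\label{sec:lower}

We now take the absolute loss, with forecasts and observations in $\{0,1\}$, so that the $\ell_t$ are linear and $L = 1$.
Rules are deterministic and may know the profile in advance.

\begin{theorem}
\label{th:lower}
Let $N_1 \geq \cdots \geq N_n \geq 1$ be integers, let $\Gamma = \Gamma(\ln N_1,\ldots,\ln N_n)$, let $\epsilon \in (0,1]$, and let $\cA$ be any rule.
\begin{itemize}
\item[(a)] There are a sequence of $T = n$ rounds with $N_T(s) = N_s$ for all $s \leq n$, and an expert $j$ with $T_j = n$, such that
\[
R_T(\cA,j) \geq \frac{1-\epsilon}{2}\,\Gamma - C\sqrt{n/\epsilon}\,.
\]
If $N_n \geq 2$, the same statement holds with the lower bound $c\,(\Gamma + \sqrt{n})$.
\item[(b)] Suppose that, for some $D \geq 1$, the rule guarantees $R_T(\cA,i) \leq D\sqrt{T_i}$ for all $i$ and $T$ whenever $N_T(1) \leq N_1$.
Let $H = \ln(34D^2n^5)$ and suppose that $\ln N_n \geq H + 3/\epsilon$. Then there are a sequence with two active experts per round and
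$N_T(s) \leq N_s$ for all $s \leq n$, and an expert $j$ with $T_j = n$, such that
\[
R_T(\cA,j) \geq (1-\epsilon)\,\Gamma - C\sqrt{n\,(H + 1/\epsilon)}\,.
\]
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. By part~(a), Theorem~\ref{th:main} has the right order for every profile with $N_n \geq 2$.

Part~(b) concerns the leading constant. A rule with a guarantee $a\,\Gamma_T(j) + C\sqrt{T_j}$, where $0 \leq a \leq 1$, meets its assumption with $D = \sqrt{2\ln N_1} + C$.
Consider any family of profiles with $\ln N_1 \leq n$ and $\ln N_n/\ln n \to \infty$ as $n \to \infty$. Then $H = O(\ln n)$, whereas
$\Gamma \geq \sqrt{n\ln N_n}$ by~\eqref{eq:dual} below. The regret in~(b) is thus at least $(1-o(1))\,\Gamma$ if $\epsilon$ tends to $0$ slowly.
So each such family, whatever its shape, forces $a = 1$.

\section{Conclusions}

The price of competing with a specialized expert is determined, up to a universal factor, by the activity profile, and one rule pays this price for all profiles and at all times.
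The same rule replaces the size of the pool by the average number of active experts in the bound of \citet{DGGS13}, with the same leading constant.

These results have three limitations. The constants $C$ are large and were not optimized, so that~\eqref{eq:source} remains the better bound for a small pool and a known horizon.
The bounds do not adapt to small or second-order losses, unlike those of \citet{GSE14}. Finally, for profiles outside the scope of Theorem~\ref{th:lower}(b),
the constant in front of $\Gamma$ is only located between $1/2$ and $1$.

\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

The first lemma shows that the second layer costs $O(4^k)$ at scale $k$, provided that each forecaster outputs a limited total mass.
The second one shows that the term $-\kappa$ in the loss update enforces this limit, and deduces a bound on all scores.

\begin{lemma}
\label{lm:master}
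If $|\bu_{k,t}| \leq 1$ for all $k$ and $t \leq T$, and $\sum_{t \leq T} |\bu_{k,t}| \leq 16^k$ for all $k$, then
$\sum_{t \leq T} \bu_{k,t}\cdot\br_t \leq 13 \cdot 4^k$ for all $k$.
\end{lemma}

\begin{proof}
Fix a class $i$. At a round of this class, some scale $k$ has $|\bu_{k,t}| > 4^{k-i-1}$, which forces $k \leq i$.
The number of such rounds up to $T$ is therefore at most $\sum_{k \leq i} 16^k\,4^{i+1-k} \leq (16/3)\,16^i$.

Let $V_{k,i}$ be the sum of the $|\bu_{k,t}|^2$ over the rounds $4^k \leq t \leq T$ of class $i$. At these rounds
$|\bu_{k,t}| \leq \min\{1,4^{k-i}\}$. Thus $V_{k,i} \leq 4^{k-i}\,16^k$ if $k \leq i$, and $V_{k,i} \leq (16/3)\,16^i$ if $k > i$.
In both cases $V_{k,i} \leq (4/3)\,16^k\,4^{-|k-i|}$.

We apply $(G+z)_+^2 \leq G_+^2 + 2G_+z + z^2$ to each update of the sum $\sum_k 16^{-k}2^{|k-i|}(G_{k,i})_+^2$.
The linear terms add up to a multiple of $\bp_t\cdot\br_t = 0$. Since $|\bu_{k,t}\cdot\br_t| \leq |\bu_{k,t}|$, we obtain after round $T$
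\[
\sum_k 16^{-k}\,2^{|k-i|}\,(G_{k,i})_+^2 \leq \sum_k 16^{-k}\,2^{|k-i|}\,V_{k,i} \leq \frac43 \sum_k 2^{-|k-i|} \leq 4\,.
\]
Hence $G_{k,i} \leq 2\cdot 4^k\,2^{-|k-i|/2}$ and $\sum_i G_{k,i} \leq 12\cdot 4^k$. The rounds $t < 4^k$ contribute at most $4^k$, and the later rounds with no class contribute nothing.
\end{proof}

In the rest of this section we write $\Delta_m = \theta_{m-1} - \theta_m$ and $\gamma_m = g(\theta_m) - g(\theta_{m-1})$ for $2 \leq m \leq M$.

\begin{lemma}
\label{lm:score}
At each scale and after each round, all scores are at most $16b$.
\end{lemma}

\begin{proof}
Let $\Phi = \min_{x \geq 0}\Psi(x)$. Then $\Phi \geq 0$, and $\Phi \geq Y_A$ for every account because $x + \theta e^{(Y-x)/\theta} \geq Y$.
Initially, $\Phi \leq \Psi(0) = \sum_m b/\bigl(m(m+1)\sqrt{\lambda_m}\bigr) \leq 2b$.

Consider a share step with indices $j,s,m$, and fix $x \geq 0$. If $m < M$, let $w = e^{(Y_{j,m}-x)/\theta_m}$ before the step.
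The term of account $(j,m-1)$ in $\Psi(x)$ increases by at most
\[
\theta_{m-1}\,\alpha_m\,w^{\theta_m/\theta_{m-1}}\,\pi_{j,s}^{\,1-\theta_m/\theta_{m-1}} \leq \alpha_m\theta_m w + \alpha_m\Delta_m\pi_{j,s}\,,
\]
by the weighted arithmetic--geometric mean inequality. The term of account $(j,m)$ decreases by $\alpha_m\theta_m w$.
So $\Psi(x)$ increases by at most $\alpha_m\Delta_m\pi_{j,s}$. This also holds for $m = M$, where the increase is at most
$\alpha_M\Delta_M\pi_{j,s}\,e^{-x/\theta_{M-1}}$. Steps of index $m$ occur for only $q_m$ values of $s$. By~\eqref{eq:prior}, all share
updates together thus increase $\Phi$ by at most $\sum_m q_m\alpha_m\Delta_m \leq \theta_1 \leq b$.

Next, $\Psi'(x_t) \geq 0$ and $\theta\tanh(1/\theta) \leq 1$, so that $|\bu_{k,t}| \leq \sum_{A \text{ not idle}} w_A \leq 1$.
For $z \in [-1,1]$, convexity of the exponential gives
\[
e^{(z-g(\theta))/\theta} = \frac{e^{z/\theta}}{\cosh(1/\theta)} \leq 1 + z\tanh(1/\theta)\,.
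\]
We use this with $z_A = (1-\kappa)\,\bv_{A,t}\cdot\br_t - \kappa \in [-1,1]$. The loss update increases $\Psi(x_t)$, and hence $\Phi$, by at most
$\sum_{A \text{ not idle}} w_Az_A \leq (1-\kappa)\,\bu_{k,t}\cdot\br_t - \kappa|\bu_{k,t}|$. The value $\Phi_T$ after round $T$ therefore satisfies
\begin{equation}
\label{eq:budget}
\Phi_T + \kappa\sum_{t \leq T}|\bu_{k,t}| \leq 3b + (1-\kappa)\sum_{t \leq T}\bu_{k,t}\cdot\br_t\,.
\end{equation}

We conclude by induction on $T$, for all scales simultaneously. Suppose that $\sum_{t \leq T-1}|\bu_{k,t}| \leq 16^k/2$ for all $k$, which is true for $T = 1$.
Then Lemma~\ref{lm:master} applies at time $T$, and the right-hand side of~\eqref{eq:budget} is at most $16b$.
This gives both $\Phi_T \leq 16b$ and $\sum_{t \leq T}|\bu_{k,t}| \leq 16b/\kappa = 16^k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $n = T_j \geq 1$, let $h_s = \ln N_T(s)$ for $s \leq n$, and put $h_{n+1} = 0$. We work at the smallest scale with $b^2 \geq n$, so that $b \leq 64\sqrt{n}$.

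\smallskip
[First part: \emph{Discretization of the temperatures}]
Since $4(1+\eta)^3e^{-2\eta} \leq 5$ for $\eta \geq 0$, we have $g''(\tau) = \tau^{-3}\cosh^{-2}(1/\tau) \leq 5(1+\tau)^{-3}$.
Both $g$ and $g'$ vanish at infinity, so $|g'(\tau)| \leq \frac52(1+\tau)^{-2}$ and $g(\tau) \leq \frac52(1+\tau)^{-1}$. As $1+\theta_m = b/m^2$,
\begin{equation}
\label{eq:grid}
\Delta_m \leq \frac{6b}{m^3}\,, \qquad \gamma_m \leq \frac{3m^4}{b^2}\,\Delta_m\,, \qquad g(\theta_1) \leq \frac{5}{2b}\,.
\end{equation}
Let $\widehat g$ be the piecewise linear interpolation of $g$ at the points $\theta_m$. On $[\theta_m,\theta_{m-1}]$ it exceeds $g$ by at most
$\Delta_m^2\cdot 5m^6/(8b^3) \leq 45/(2b)$.

Take any sequence $(\tau_s)$ in~\eqref{eq:Gamma}, replace $\tau_s$ by $\min\{\tau_s,\theta_1\}$, and replace $g$ by $\widehat g$.
The increments of the sequence do not grow, so the sum in~\eqref{eq:Gamma} grows by at most $25n/b \leq 25b$.
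Let $x_{m,s}$ be the projection of $(\tau_s-\theta_m)/\Delta_m$ onto $[0,1]$, and let $x_{m,n+1} = 1$. Then
$\tau_s = \sum_m \Delta_m x_{m,s}$ and $\widehat g(\tau_s) = g(\theta_1) + \sum_m \gamma_m(1-x_{m,s})$. The modified sum thus equals
\[
n\,g(\theta_1) + \sum_{m=2}^M \sum_{s=1}^{n+1} (x_{m,s}-x_{m,s-1})\,F_m(s)\,, \qquad \text{where} \quad F_m(s) = \Delta_m h_s + \gamma_m(s-1)\,.
\]
For each $m$, the coefficients $x_{m,s}-x_{m,s-1}$ are nonnegative and add up to $1$. If $s_m$ minimizes $F_m$ over $\{1,\ldots,n+1\}$, we get
\begin{equation}
\label{eq:discrete}
n\,g(\theta_1) + \sum_{m=2}^M F_m(s_m) \leq \Gamma_T(j) + 25b\,.
\end{equation}

\smallskip
[Second part: \emph{Discretization of the times}]
The ratio $\gamma_m/\Delta_m$ is strictly increasing in $m$, by strict convexity of $g$. Adding the optimality inequalities for $F_m/\Delta_m$ and $F_{m+1}/\Delta_{m+1}$
then shows that $s_{m+1} \leq s_m$. Moreover, $F_m(s_m) \leq F_m(n+1)$ and~\eqref{eq:grid} give $h_{s_m} \leq 3m^4$.

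Let $s'_m$ be the minimum of $n+1$ and of the first $s \geq s_m$ such that $b^2/q_m$ divides $s-1$.
These grids are nested and become finer as $m$ grows, so that $s'_M \leq \cdots \leq s'_2$. Since $0 \leq s'_m - s_m \leq b^2/m^3$ and $h$ is nonincreasing, \eqref{eq:grid} yields
\begin{equation}
\label{eq:round}
F_m(s'_m) \leq F_m(s_m) + \frac{18b}{m^2} \qquad \text{and} \qquad h_{s'_m} \leq 3m^4\,.
\end{equation}

\smallskip
[Third part: \emph{Following one path of accounts}]
Consider an index that starts at $M$ and moves from $m$ to $m-1$ during the share update of activation $s'_m$ of $j$, whenever $s'_m \leq n$.
Several moves may occur at one activation, which the order of the share steps allows. At the loss update of activation $s$, the index $m(s)$ satisfies
\[
g(\theta_{m(s)}) = g(\theta_1) + \sum_{m=2}^M \gamma_m\ind_{\{s < s'_m\}}\,.
\]
We track the score of $j$ at the current index. It starts at $0$, ends at most at $16b$ by Lemma~\ref{lm:score}, and changes as follows.
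\begin{itemize}
\item The loss update of activation $s$, at round $t$, adds at least $r_{j,t} - 2\kappa - g(\theta_{m(s)})$. This is true also if $m(s) = M$, where the score stays at $0$ and $g(\theta_M) = 1$.
\item The move from $m$ to $m-1$ subtracts at most $\theta_{m-1}\ln(q_m+1) + \Delta_m\ln(1/\pi_{j,s'_m})$.
\item While the index stays at $m \geq 2$, share steps subtract at most $q_m\theta_m\ln(1+1/q_m) \leq \theta_m$ in total. At index $1$ they subtract nothing.
\end{itemize}
Summing these contributions and using~\eqref{eq:prior} and~\eqref{eq:round}, we obtain
\begin{multline*}
\oR_T(j) \leq 16b + 2\kappa n + n\,g(\theta_1) + \sum_{m=2}^M F_m(s'_m) \\
+ \sum_{m=2}^M \Bigl[ \theta_{m-1}\ln(q_m+1) + \theta_m + \Delta_m\bigl(2\ln(1+3m^4) + \ln 2\bigr) \Bigr].
\end{multline*}
The last sum is $O(b)$, because $\theta_m \leq b/m^2$ and $q_m \leq 2m^3$. Also $2\kappa n \leq 64b$.
By~\eqref{eq:discrete} and~\eqref{eq:round}, we conclude that $\oR_T(j) \leq \Gamma_T(j) + O(b)$.
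\end{proof}

\section{Proof of Corollary~\ref{cor:explicit}}
\label{app:cor}

We first record three properties of $\Gamma$. It is nondecreasing in $h$, and $\Gamma(ah) \leq a\,\Gamma(h)$ for $a \geq 1$. Furthermore, for every constant $H \geq 0$,
\begin{equation}
\label{eq:shift}
\Gamma(h_1+H,\ldots,h_n+H) \leq \Gamma(h) + \sqrt{2nH}\,.
\end{equation}
Indeed, capping a sequence $(\tau_s)$ at $\tau > 0$ shows that the left-hand side is at most $\Gamma(h) + \tau H + n/(2\tau)$, and it remains to optimize over $\tau$.

\begin{proof}
For the first bound we may assume $h_n > 0$, by monotonicity and a passage to the limit. Take $\tau_s = \sqrt{s/h_s}$ and put $h_{n+1} = 0$. Summing by parts twice,
\[
\sum_{s=1}^n (\tau_s-\tau_{s-1})h_s = \sum_{s=1}^n \tau_s(h_s-h_{s+1}) \leq 2\sum_{s=1}^n \sqrt{s}\,\bigl(\sqrt{h_s}-\sqrt{h_{s+1}}\bigr) \leq 2\sum_{s=1}^n\sqrt{h_s/s}\,.
\]
Since $g(\tau_s) \leq \frac12\sqrt{h_s/s}$, the first bound follows from Theorem~\ref{th:main}.

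For $h_s = \ln(n/s)$, the choice $\tau_s = \sqrt{s}$ gives $\Gamma(h) \leq \int_0^n \ln(n/x)/(2\sqrt{x})\,\mathrm{d}x + \sqrt{n} = 3\sqrt{n}$.
By~\eqref{eq:shift}, with $n = T_j$,
\begin{equation}
\label{eq:harmonic}
N_T(s) \leq V/s \ \text{ for all } s \leq n \qquad \Longrightarrow \qquad \Gamma_T(j) \leq \sqrt{2n\ln(V/n)} + 3\sqrt{n}\,.
\end{equation}
(The premise forces $V \geq n$.) It holds with $V = \sum_i \min\{n,T_i\} = n\,N^{\mathrm{eff}}_j$, which proves the second bound.
\end{proof}

\section{Proof of Theorem~\ref{th:global}}
\label{app:global}

Theorem~\ref{th:main} controls the first activations of $j$. A global account controls the remaining ones, and it admits only few experts.

\begin{proof}
Let $H = \ln K_T$. Since $\oR_T(j) \leq T$, we may assume $H \leq 2T$. We work at the smallest scale with $b^2 \geq T$, so that $b \leq 64\sqrt{T}$.
Let $\eta^\star = \sqrt{8H/T} \leq 4$ and consider the global account $m = \max\{1,\lceil b\eta^\star\rceil\}$, with its parameters $\eta$ and $\sigma$ and its proposals $\bv_t$. We have
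\[
\eta^\star \leq \eta \leq \eta^\star + 1/b\,, \qquad H \leq m^2\,, \qquad \lambda_m = O\bigl(\ln(2+H)\bigr)\,.
\]

Let $n = \min\{T_j,\sigma-1\} \leq b^2/m^2$. If $n \geq 1$, we apply Corollary~\ref{cor:explicit} at the time of the $n$-th activation of $j$, when
$N^{\mathrm{eff}}_j \leq b^2K_T/n$. As $nH + n\ln(b^2/n) \leq 2b^2$, the first $n$ activations contribute at most $O(b)$ to $\oR_T(j)$.
It remains to bound $Z_{j,T}$ in the case $T_j \geq \sigma$.

Let $X$ equal $r_{i,t}$ with probability $v_{i,t}$, for each $i$, and $0$ with the remaining probability. It takes values in an interval of length $1$.
Hoeffding's lemma gives
\[
\frac{W_t}{W_{t-1}} = 1 + \sum_i v_{i,t}\bigl(e^{\eta r_{i,t}}-1\bigr) = \E\bigl[e^{\eta X}\bigr] \leq \exp\bigl(\eta\,\bv_t\cdot\br_t + \eta^2/8\bigr)\,.
\]
Now $W_0 = 1$ and $W_T \geq \pi_{j,\sigma}\,e^{\eta Z_{j,T}}$. Since $N_T(\sigma) \leq TK_T/\sigma \leq m^2K_T$ and $H \leq m^2$,
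inequality~\eqref{eq:prior} gives $\ln(1/\pi_{j,\sigma}) \leq H + O(\ln(m+1))$. Recalling that $1/\eta = b/m$, we get
\[
Z_{j,T} \leq \frac{H}{\eta} + \frac{\eta T}{8} + O(b) + \sum_{t \leq T}\bv_t\cdot\br_t \leq \sqrt{\frac{TH}{2}} + O(b) + \sum_{t \leq T}\bv_t\cdot\br_t\,.
\]
Finally, the score of the account after round $T$ is at least
\[
-b\sqrt{\lambda_m} + \sum_{t \leq T}\bv_t\cdot\br_t - 2\kappa T - \frac{T\sqrt{\lambda_m}}{2b}\,,
\]
and it is at most $16b$ by Lemma~\ref{lm:score}. Thus $\sum_{t \leq T}\bv_t\cdot\br_t \leq 80b + \frac32 b\sqrt{\lambda_m} = O\bigl(\sqrt{T\ln(2+H)}\bigr)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:shift}}
\label{app:shift}

We use copies with dyadic lifetimes, as in \citet{HS09} and \citet{GLL12}, but count time in activations.

\begin{proof}
Cut time into at most $S+1$ blocks of length at most $B = \lceil T/(S+1)\rceil$. In each block, restart $\cP$ on the following copies of the experts, and give each expert
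the total weight of its copies. Copy $(j,0)$ is active whenever $j$ is. For $a \geq 1$, copy $(j,a)$ is active at the activations $a+1,\ldots,a+d(a)$ of $j$ within the block,
where $d(a)$ is the largest power of $2$ dividing $a$.

Let $V$ be the sum of the $|E_t|$ over the block. A copy $(j,a)$ with at least $s$ activations has $a = 0$ or $d(a) \geq s$, so there are at most $2V/s$ such copies.
Put $\varphi(x) = \sqrt{x\ln(3V/x)}$, which is increasing on $(0,V]$. By Theorem~\ref{th:main} and~\eqref{eq:harmonic}, the regret over the first $n$ activations of any copy is at most $O(L\varphi(n))$.

Any $n$ consecutive activations $a+1,\ldots,a+n$ of $j$ are covered by following copy $(j,a)$, then copy $(j,a+d(a))$, and so on; if $a = 0$, one copy suffices.
This splits them into whole lifetimes, whose lengths are distinct powers of $2$, and at most one initial part of a lifetime.
Since $\varphi(2^{-l}n) \leq 2^{-l/2}\sqrt{1+l}\,\varphi(n)$ for $l \geq 0$, the regret over these $n$ activations is also at most $O(L\varphi(n))$.

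A legal sequence with at most $S$ shifts splits into at most $2S+1$ constant pieces, each within one block. Let piece $i$ have length $n_i$, and let $V_i$ be the value of $V$ for its block.
By the Cauchy--Schwarz and Jensen inequalities,
\[
\sum_i \sqrt{n_i\ln\frac{3V_i}{n_i}} \leq \sqrt{(2S+1)\,T\,\biggl( \ln\sum_i\frac{3n_iV_i}{TB} + \ln\sum_i\frac{B}{T} \biggr)}\,.
\]
The pieces of a block have total length at most $B$, so the first sum is at most $3K_T$. The second one is at most $4$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

For $\mu \in [0,1]$, let $\kl(\mu) = \frac{1+\mu}{2}\ln(1+\mu) + \frac{1-\mu}{2}\ln(1-\mu)$. Recall that $\mu^2/2 \leq \kl(\mu) \leq \mu^2$ and that
$g(\tau) = \max_{\mu \in [0,1]}\{\mu - \tau\,\kl(\mu)\}$. Substituting the latter identity in~\eqref{eq:Gamma} gives the function
\[
\sum_{s=1}^n \mu_s + \sum_{s=1}^n (\tau_s-\tau_{s-1})\Bigl( h_s - \sum_{u=s}^n \kl(\mu_u) \Bigr).
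\]
It is affine in the nonnegative increments $\tau_s-\tau_{s-1}$, and continuous and concave in $\mu \in [0,1]^n$. The minimax theorem therefore yields
\begin{equation}
\label{eq:dual}
\Gamma(h) = \max\biggl\{ \sum_{s=1}^n \mu_s \ : \ \mu \in [0,1]^n, \ \ \sum_{u=s}^n \kl(\mu_u) \leq h_s \ \text{ for all } s \biggr\}.
\end{equation}

Both lower bounds let the regrets of many experts follow random walks, and discard experts so as to respect the profile. The next lemma specifies which ones to keep.
For $H \geq 0$, let $\nu$ be the number of indices $s$ with $\ln N_s \geq H + 3/\epsilon$, and let
\[
B = (1-\epsilon)\,\Gamma - \sqrt{2n(H+3/\epsilon)} - 2\sqrt{n}\,.
\]

\begin{lemma}
\label{lm:select}
If $\nu = 0$, then $B < 0$. Otherwise there are functions $\Lambda_0 \geq \Lambda_1 \geq \cdots \geq \Lambda_\nu \geq 0$ of $\xi \in \{-1,1\}^\nu$, where $\Lambda_s$ depends only on
$\xi_1,\ldots,\xi_s$, such that for $\xi$ uniformly distributed,
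\[
\E[\Lambda_{s-1}] \leq e^{-H}N_s \quad \text{for } 1 \leq s \leq \nu\,, \qquad \E[\Lambda_\nu] \geq 1/2\,,
\]
and such that $\Lambda_\nu(\xi) > 0$ implies $\xi_1+\cdots+\xi_\nu \geq B$.
\end{lemma}

\begin{proof}
Let $h_s = (\ln N_s - H - 3/\epsilon)_+/(1+\epsilon)$. By the properties of $\Gamma$ recorded in Appendix~\ref{app:cor},
$\Gamma \leq (1+\epsilon)\,\Gamma(h) + \sqrt{2n(H+3/\epsilon)}$, so that $\Gamma(h) \geq B + 2\sqrt{n}$.
Let $\mu$ attain the maximum in~\eqref{eq:dual}. Then $\mu_s = 0$ for $s > \nu$, which settles the case $\nu = 0$.

Let $\Pi_s(\xi) = \prod_{u=s}^\nu (1+\mu_u\xi_u)$, and let $\Q$ be the distribution with density $\Pi_1$. Under $\Q$ the $\xi_s$ are independent with means $\mu_s$.
By Chebyshev's inequality, $\Q(\sum_s \xi_s < B) \leq 1/4$.

The variable $X_s = \ln(1+\mu_s\xi_s)$ is at most $1$ and has mean $\kl(\mu_s)$ under $\Q$. Since $x\ln^2x \leq (x-1)^2$, its second moment under $\Q$ is at most $\mu_s^2 \leq 2\,\kl(\mu_s)$.
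Using $e^z \leq 1+z+z^2$ for $z \leq 1$, we get $\E_\Q[e^{\epsilon X_s/2}] \leq \exp\bigl(\frac{\epsilon}{2}(1+\epsilon)\,\kl(\mu_s)\bigr)$. Hence
\[
\Pi_s^{\epsilon/2}\,\exp\Bigl( -\frac{\epsilon}{2}(1+\epsilon)\sum_{u=s}^\nu \kl(\mu_u) \Bigr), \qquad s = \nu+1,\nu,\ldots,1,
\]
is a nonnegative $\Q$-supermartingale in this order, started at $1$. If $\Pi_s > e^{-H}N_s$ for some $s \leq \nu$, it exceeds $e^{3/2} > 4$.
By the maximal inequality, this has probability at most $1/4$.

The set $\cG$ of the $\xi$ such that $\sum_s\xi_s \geq B$ and $\Pi_s(\xi) \leq e^{-H}N_s$ for all $s \leq \nu$ thus satisfies $\Q(\cG) \geq 1/2$.
Let $\Lambda_s(\xi)$ be the maximum of $\Pi_1(\xi')$ over the $\xi' \in \cG$ that agree with $\xi$ in their first $s$ coordinates, and $0$ if there is none.
These functions are nonincreasing in $s$, and $\Lambda_\nu = \Pi_1\ind_{\cG}$ has expectation $\Q(\cG)$. Finally,
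$\Lambda_{s-1}(\xi) \leq e^{-H}N_s\prod_{u<s}(1+\mu_u\xi_u)$, and the product has expectation $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Take $H = 6$. We show that a regret of at least $B/2-\sqrt{n}$ can be forced with nested active sets $E_1 \supseteq \cdots \supseteq E_n$ of sizes $N_1,\ldots,N_n$.
Such sets have the required profile. If $\nu = 0$, null losses suffice. Assume $\nu \geq 1$.

Draw independently uniform signs $\xi_{i,s}$, uniform variables $U_i \in [0,1]$ and uniform observations $y_s \in \{0,1\}$, for $i \leq N_1$ and $s \leq \nu$.
Expert $i$ forecasts $y_s$ if $\xi_{i,s} = 1$ and $1-y_s$ otherwise, so its loss is $(1-\xi_{i,s})/2$. For $s \leq \nu+1$, call $i$ \emph{selected} at time $s$ if $N_1U_i < 4\Lambda_{s-1}(\xi_i)$.
Since $4\Lambda_0 \leq N_1$, the number $X_s$ of selected experts is binomial with mean $4\,\E[\Lambda_{s-1}]$. The selected sets decrease with $s$.
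Let $E_1 = \{1,\ldots,N_1\}$. For $2 \leq s \leq \nu$, let $E_s$ be a subset of $E_{s-1}$ of size $N_s$ containing as many selected experts as possible, ties being broken by index.
We bound the probabilities of three events.
\begin{itemize}
\item \emph{Some $s \leq \nu$ has $X_s > N_s$.} For each $l \geq 0$, consider the first $s \leq \nu$ with $2^l \leq N_s < 2^{l+1}$, if there is one. The mean and the variance of $X_s$ are at most
$4e^{-6}N_s \leq 2^l/50$. By Chebyshev's inequality, $X_s > 2^l$ has probability at most $2^{-l}/48$. As $X_s$ is nonincreasing, the event has probability at most $1/24$.
\item \emph{No expert is selected at time $\nu+1$.} This has probability at most $(1-2/N_1)^{N_1} \leq e^{-2}$.
\item \emph{The loss of the rule over the first $\nu$ rounds is less than $\nu/2-\sqrt{n}$.} The observation $y_s$ is independent of the past, of $E_s$ and of the current forecasts.
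Each loss of the rule thus has conditional mean $1/2$, and Chebyshev's inequality bounds the probability by $1/4$.
\end{itemize}
Some realization avoids all three events. An expert $j$ selected at time $\nu+1$ was then active at all $\nu$ rounds and has $\sum_s\xi_{j,s} \geq B$.
Its regret is at least $B/2-\sqrt{n}$. We complete the sequence with null losses and nested sets containing $j$.

If $N_n \geq 2$, we may instead keep experts $1$ and $2$ active and use the random forecasts above for all $n$ rounds. The larger of their two regrets has expectation
$\frac14\E\bigl|\sum_s(\xi_{1,s}-\xi_{2,s})\bigr| \geq \sqrt{n}/4$, by Khinchine's inequality.
The better of this bound and of the previous one with $\epsilon = 1/2$ is at least $c\,(\Gamma+\sqrt{n})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Here $\nu = n$. Put $\beta = 1-1/(2n)$, $F = D^2n^3$ and $Z = 17n^2F = e^H/2$. Let
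$\omega_s(w) = \E\bigl[\Lambda_s\ind_{\{\xi_1+\cdots+\xi_s = w\}}\bigr]$. Since $\Lambda_s \leq \Lambda_{s-1}$,
\begin{equation}
\label{eq:pascal}
\omega_s(w) \leq \tfrac12\bigl( \omega_{s-1}(w-1) + \omega_{s-1}(w+1) \bigr)\,.
\end{equation}
For $s = 0,\ldots,n$, we construct disjoint sets of experts, called the cells $(s,w)$, for $w \in \{-s,-s+2,\ldots,s\}$. At the end of stage $s$, the members of cell $(s,w)$
have been active exactly $s$ times, the regret with respect to each of them is at least $w-s/n$, and their number $P_s(w)$ satisfies
\begin{equation}
\label{eq:cells}
Z\beta^s\omega_s(w) - (s+1)F \leq P_s(w) \leq Z\,\omega_s(w)\,.
\end{equation}
For other values of $w$ we put $P_s(w) = 0$, so that~\eqref{eq:cells} still holds. Cell $(0,0)$ consists of $\lfloor Z\Lambda_0\rfloor$ experts.

Stage $s$ handles each nonempty cell $(s-1,w)$, of size $P$ say, as follows. We introduce a new \emph{reference} expert, and activate it together with each member of the cell in turn.
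The member forecasts $1$ and the reference forecasts $0$. Let $p$ be the weight that the rule puts on the member.
\begin{itemize}
\item If $p \leq 1/n$, the observation is $1$, and we say that the member wins. The regret changes by $1-p \geq 1-1/n$ with respect to the member, and by $-p \geq -1/n$ with respect to the reference.
\item Otherwise the observation is $0$. The regret changes by $p-1 \geq -1$ with respect to the member, and by $p > 1/n$ with respect to the reference.
\end{itemize}
If $W$ members win, the guarantee with respect to the reference gives
\[
P - 2W \leq nD\sqrt{P} \leq \frac{P}{2n} + \frac{F}{2}\,.
\]
We send $\min\{W,\lfloor P/2\rfloor\} \geq (\beta P-F)/2$ winners to cell $(s,w+1)$. All other members, at least $P/2$ of them, go to cell $(s,w-1)$.

Cell $(s,w)$ thus receives at least $\beta\bigl(P_{s-1}(w-1)+P_{s-1}(w+1)\bigr)/2 - F$ experts. By~\eqref{eq:pascal} and the induction hypothesis, this is at least the left-hand side of~\eqref{eq:cells}.
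If the cell receives more than $\lfloor Z\omega_s(w)\rfloor$ experts, we discard the excess for good. Both inequalities in~\eqref{eq:cells} then hold.

At any point of the construction, the members with at least $s$ activations all belonged to cells of stage $s-1$. Their number is at most $Z\,\E[\Lambda_{s-1}] \leq N_s/2$.
There are at most $n^2 \leq N_n/2$ reference experts. Hence $N_T(s) \leq N_s$ for all $s \leq n$ throughout. This count uses only the upper bounds in~\eqref{eq:cells}, so it also justifies our use of the guarantee.

Finally, since $\E[\Lambda_n] \geq 1/2$, some $w \geq B$ has $\omega_n(w) \geq 1/(2(n+1)) \geq 1/(4n)$. As $\beta^n \geq 1/2$, we get
$P_n(w) \geq Z/(8n) - 2nF > 0$. Any member $j$ of this cell has $T_j = n$ and $R_T(\cA,j) \geq B-1$.
\end{proof}

\end{document}
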